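# Matching Lower and Upper Bounds for InexactCG with Gaussian Sketches of Fixed Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** The InexactCG method of Loizou and Richtárik sketches a linear system down to $d$ equations and applies $r\le d$ steps of conjugate gradients (CG) to the sketched problem. We determine how fast it converges for Gaussian sketches, unit stepsize and unpreconditioned CG started at zero. For every consistent system of rank at least $r+2$, the worst-case number of iterations needed to halve the mean squared error equals that of the *exact* method with sketch size $r$, up to factors depending only on $d$. We give this number as an explicit function of the spectrum. For $\ell$ outlying eigenvalues of order $\kappa$, the bounds match at every accuracy once the rank is large enough. With all other parameters fixed, the iteration count grows like $\kappa$ if $r\le\ell-2$, like $\kappa/\log\kappa$ if $r=\ell-1$, and like $\sqrt\kappa$ if $r=\ell$. It is bounded in $\kappa$ if $r>\ell$. The square-root rate arises without momentum, and we show for $r=\ell=1$ and $d\ge2$ that no one-step contraction bound can certify it.

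**Keywords** Inexact methods · Lower bounds · Sketch-and-project · Conjugate gradients · Gaussian block Kaczmarz

**Mathematical Subject Classifications** 65F10 · 68W20 · 68Q25 · 60B20

## 1 Introduction

Randomized block methods solve a small linear system in every iteration. A large block is attractive because an exact solve removes the influence of the largest eigenvalues of the problem. Exact solves are expensive, however, and Loizou and Richtárik [11] proposed replacing them by a few steps of CG. This paper asks how much of the benefit of a large block survives. For Gaussian sketches of a fixed size, the dependence on the spectrum turns out to be set by the number of inner steps.

### 1.1 The Setting

**Sketch-and-project.** Let $Ax=b$ be a consistent system with $m$ equations, and let $B$ be positive definite. Let $x_*$ be the solution closest to $x_0$ in the norm $\|x\|_B=(x^\top Bx)^{1/2}$. The method of [9] draws $S_k\in\mathbb R^{m\times d}$ and sets
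$$x_{k+1}=x_k+B^{-1}A^\top S_k\lambda_k,\tag{1}$$
where $\lambda_k$ solves
$$M_k\lambda=S_k^\top(b-Ax_k),\qquad M_k:=S_k^\top AB^{-1}A^\top S_k.\tag{2}$$
Let $W_d$ be the expected orthogonal projector onto $\mathrm{Range}(B^{-1/2}A^\top S_k)$. The mean squared error contracts by the factor $1-\lambda^+_{\min}(W_d)$, where $\lambda_{\min}^+$ is the smallest nonzero eigenvalue.

**InexactCG.** Here $\lambda_k$ is the output of $r$ steps of CG on (2), started at zero. Suppose that the inner solver reduces the squared $M_k$-norm error by a factor $\theta^r$, with a single $\theta<1$ valid for almost all sketches. Then [11, Theorem 7] gives
$$\mathbb E\|x_k-x_*\|_B^2\le\big[1-(1-\theta^r)\lambda_{\min}^+(W_d)\big]^k\|x_0-x_*\|_B^2.\tag{3}$$
The Chebyshev bound for CG allows $1-\theta^r$ of order $\min\{1,r^2/\mathrm{cond}(M_k)\}$. (The CG estimate quoted in [11, Section 4.3] omits the usual prefactor 2 and doubles the exponent. We always refer to the classical bound.) For fixed $r$, the guarantee therefore deteriorates linearly with the condition number of the worst block.

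**Standing assumptions.** The $S_k$ are independent and have independent $N(0,1)$ entries. We assume $1\le r\le d$ and $n:=\mathrm{rank}(A)\ge r+2$. The choice $B=I$ gives Gaussian block Kaczmarz. For positive definite $A$, the choice $B=A$ gives Gaussian block descent. The case $r=d$ is the exact method.

### 1.2 Contributions

Let $\sigma_1\ge\dots\ge\sigma_n>0$ be the nonzero eigenvalues of $B^{-1}A^\top A$, and put
$$\tau_j:=\sum_{i\ge j}\sigma_i,\qquad \mu_r:=\frac{\sigma_n}{\sqrt{\tau_r\tau_{r+1}}}\Big(1+\log\frac{\tau_{r+1}}{\tau_{r+2}}\Big).\tag{4}$$
Let $T(d,r)$ be the least $k$ such that $\mathbb E\|x_k-x_*\|_B^2\le\frac12\|x_0-x_*\|_B^2$ for all $x_0$. Our main result is
$$T(d,r)\asymp\frac1{\mu_r}\asymp\frac1{\lambda^+_{\min}(W_r)},\tag{5}$$
with constants that depend only on $d$. They do not depend on the dimension or on the spectrum.

In Section 2 we show that an InexactCG step is an exact step with a sketch of size $r$, drawn from a reweighted Gaussian law.

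Section 3 contains the two halves of (5). The lower bound loses a factor that is polynomial in $d$ for fixed $r$. It holds at constant accuracy for every spectrum, and at every accuracy under a spectral gap condition. The upper bound holds at every accuracy.

In Section 4 we apply these results to spectra with outliers, obtaining Table 1. We also show that bounds of the form (3) cannot in general reach the true rate. Section 5 lists what remains open.

| Inner steps | Iterations to relative mean squared error $\varepsilon\le1/2$ |
|---|---|
| $r\le\ell-2$ | $\Theta\big(\kappa\log\frac1\varepsilon\big)$ |
| $r=\ell-1$ | $\Theta\big(\frac{\kappa}{1+\log(\kappa/n)}\log\frac1\varepsilon\big)$ |
| $r=\ell$ | $\Theta\big(\sqrt{\kappa n}\,\log\frac1\varepsilon\big)$ |
| $r\ge\ell+1$ | $\Theta\big(n\log\frac1\varepsilon\big)$ |

**Table 1.** Complexity from the worst starting point when $\ell$ eigenvalues lie in $[\kappa,2\kappa]$, the others lie in $[1,2]$, and $\kappa\ge n\ge n_0(d,\ell)$. Constants depend only on $d$ and $\ell$. See Corollary 2.

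### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\Pi_{\mathcal U}$ for the orthogonal projector onto $\mathcal U$. The vectors $f_i$ form the standard basis. The vector $v_{>j}$ is $v$ with its first $j$ entries set to zero, and $v_{\le j}:=v-v_{>j}$. A chi variable with $j$ degrees of freedom is denoted by $\chi_j$. When several sketch sizes are compared, $\mathbb P_d$ and $\mathbb E_d$ refer to size $d$. Appendix C collects the remaining symbols.

## 2 The Inexact Update Rule

### 2.1 InexactCG as a Projection

Write $AB^{-1/2}=O_1\Sigma^{1/2}O_2^\top$, where $\Sigma=\mathrm{diag}(\sigma_1,\dots,\sigma_n)$ and $O_1,O_2$ have orthonormal columns. Put $e_k:=O_2^\top B^{1/2}(x_k-x_*)$. Since $x_k-x_*\in\mathrm{Range}(B^{-1}A^\top)$, we have $\|e_k\|=\|x_k-x_*\|_B$.

Consider one iteration $e\mapsto e^+$. The matrix $G:=O_1^\top S\in\mathbb R^{n\times d}$ is standard Gaussian. Define
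$$w:=\Sigma^{1/2}e,\qquad M:=G^\top\Sigma G,\qquad g:=G^\top w.$$
System (2) becomes $M\lambda=-g$. CG minimizes $\|e+\Sigma^{1/2}G\lambda\|$ over $\mathcal K_r:=\mathrm{span}\{g,Mg,\dots,M^{r-1}g\}$. Hence
$$e^+=e-Pe,\qquad P:=\Pi_{\Sigma^{1/2}\mathcal H},\qquad \mathcal H:=G\mathcal K_r.\tag{6}$$
In particular $\|e^+\|^2=\|e\|^2-\|Pe\|^2$. The projector $P$ depends on both $G$ and $e$.

### 2.2 The Effective Sketch

We use a standard consequence of rotation invariance.

**Gaussian conditioning.** Suppose that a standard Gaussian matrix $G$ is queried through products $G^\top o$ and $Gv$, each query being determined by earlier answers. Let $\mathcal O$ and $\mathcal V$ be the spans of the vectors $o$ and $v$ used so far. Given the answers, $\Pi_{\mathcal O^\perp}G\Pi_{\mathcal V^\perp}$ is a standard Gaussian operator from $\mathcal V^\perp$ to $\mathcal O^\perp$.

Fix $e\ne0$, and let $u_1:=w/\|w\|$ and $\mathcal V_0:=\{0\}$. For $j=1,\dots,r$, define $a_j\ge0$, a unit vector $v_j$, and $h_j$ by
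$$a_jv_j=\Pi_{\mathcal V_{j-1}^\perp}G^\top u_j,\qquad h_j=Gv_j.\tag{7}$$
Here $\mathcal U_j:=\mathrm{span}\{u_1,\dots,u_j\}$ and $\mathcal V_j:=\mathrm{span}\{v_1,\dots,v_j\}$. For $j<r$, let $u_{j+1}$ be the normalization of $\Pi_{\mathcal U_j^\perp}\Sigma h_j$. Let $U,V,H$ have columns $u_j,v_j,h_j$, and put $D:=a_1\cdots a_r$.

**Lemma 1.** *Almost surely the recursion is well defined, $\mathcal H=\mathrm{Range}(H)$, and $U^\top H$ is lower triangular with diagonal $a_1,\dots,a_r$. Given $h_1,\dots,h_{j-1}$,*
$$h_j=a_ju_j+\xi_j,\qquad a_j\sim\chi_{d-j+1},\qquad \xi_j\sim N(0,\Pi_{\mathcal U_j^\perp}),\tag{8}$$
*with $a_j$ and $\xi_j$ independent. Consequently, for every measurable $\Psi\ge0$,*
$$\mathbb E_d\Psi(H)=\frac{\mathbb E_r[D^{d-r}\Psi(H)]}{\mathbb E_rD^{d-r}}.\tag{9}$$

*Proof.* Since $G^\top u_i\in\mathcal V_i$, we have $\langle u_i,h_j\rangle=0$ for $i<j$. Also $\langle u_j,h_j\rangle=a_j$. Gaussian conditioning, applied to the queries $G^\top u_j$ and $Gv_j$ in turn, gives (8). Thus $a_j>0$ almost surely. Moreover $\Pi_{\mathcal U_j^\perp}\Sigma h_j\neq0$ almost surely, because $\Sigma\succ0$ and $j<n$.

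Next, $\mathcal V_j=G^\top\mathcal U_j$, so $\mathcal V_{j+1}=\mathcal V_j+\mathrm{span}\{Mv_j\}$. By induction $\mathcal V_r=\mathcal K_r$.

Finally, $u_j$ is a function of $h_1,\dots,h_{j-1}$, so the law of $H$ depends on $d$ only through the laws of the $a_j$. The density of $\chi_{d-j+1}$ with respect to $\chi_{r-j+1}$ is proportional to $a^{d-r}$. This gives (9). ∎

When $d=r$, the matrix $V$ is orthogonal and $\mathcal H=\mathrm{Range}(G)$. So (9) compares InexactCG with the exact method of size $r$. The weight $D$ is unbounded and depends on $e$ and $\Sigma$. The next lemma shows that it has a bounded effect on any fixed low-dimensional view of $\mathcal H$.

**Lemma 2.** *Let $F\in\mathbb R^{n\times N}$ be a fixed matrix with orthonormal columns, where $N\ge r$. Let $\mathcal E$ be a uniformly random $r$-dimensional subspace of $\mathbb R^N$. For every measurable set $\mathcal A$ of subspaces,*
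$$\mathbb P_d(F^\top\mathcal H\in\mathcal A)\le\binom dr^{\lceil N/2\rceil}\mathbb P(\mathcal E\in\mathcal A).$$

*Proof.* By (9) we may work with $G\in\mathbb R^{n\times r}$ and the weight $D^{d-r}$. Reveal $X:=F^\top G$ first, and then run (7). Let $o_j$ be the normalized component of $u_j$ orthogonal to $\mathrm{Range}(F)+\mathcal U_{j-1}$, with $o_j=0$ if that component vanishes. Take independent auxiliary vectors $\zeta_j\sim N(0,I_r)$ and set
$$y_j:=\Pi_{\mathcal V_{j-1}^\perp}G^\top o_j+\Pi_{\mathcal V_{j-1}}\zeta_j\quad\text{if }o_j\ne0,\qquad y_j:=\zeta_j\quad\text{otherwise}.$$
By Gaussian conditioning, $X,y_1,\dots,y_r$ are independent and standard Gaussian.

Let $\tilde G:=FX+\sum_io_iy_i^\top$. We have $u_j=FF^\top u_j+\sum_{i\le j}\langle u_j,o_i\rangle o_i$. We also have $\langle y_i,v_k\rangle=o_i^\top Gv_k$ whenever $i\le k$ and $o_i\ne0$. Hence $u_j^\top\tilde Gv_k=u_j^\top Gv_k$ for $j\le k$. So $U^\top\tilde GV$ is lower triangular with diagonal $a_1,\dots,a_r$, and
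$$D^2=\det(U^\top\tilde G)^2\le\det(\tilde G^\top\tilde G)\le\det\Big(X^\top X+\sum_iy_iy_i^\top\Big).$$
The last determinant is distributed as a product of independent variables $\chi^2_{N+1},\dots,\chi^2_{N+r}$. It is independent of $F^\top\mathcal H=\mathrm{Range}(X)$, which is uniformly distributed.

The lemma therefore holds with the constant $\prod_{j=1}^r\mathbb E\chi_{N+j}^{d-r}/\mathbb E\chi_j^{d-r}$. The moment $\mathbb E\chi_k^p$ is nondecreasing in $k$ and satisfies $\mathbb E\chi_{k+2}^p=(1+p/k)\mathbb E\chi_k^p$. So the constant is at most
$$\prod_{j=1}^r\Big(1+\frac{d-r}j\Big)^{\lceil N/2\rceil}=\binom dr^{\lceil N/2\rceil}.\qquad∎$$

### 2.3 Other Related Work

For exact projections, Gaussian blocks were analyzed in [15] and, more sharply, by Dereziński and Rebrova [5]. They bound $\lambda^+_{\min}(W_d)$ from below through the error of the randomized SVD, and show that $\ell$ outliers become harmless once $d\ge\max\{2\ell,C\}$. A square root already appears in the formula of [9] for the expected Gaussian projection in dimension two.

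The inexact analyses in [11, 18] assume a prescribed accuracy of the inner solver. The methods in [3, 4, 6] obtain accurate projections by preconditioning or factorizing the blocks. For $B=I$ and $r=1$, InexactCG is the adaptive-stepsize method studied in [12, 19]. For Gaussian sketches, the rate in [19, Theorem 3.3] is at most $\sigma_n/\sigma_1$. We know of no earlier lower bound for InexactCG with random blocks, and of no guarantee for it that exploits the position of $r$ in the spectrum.

Several ideas have classical antecedents. Unrestarted CG can remove outliers at the cost of one step each [2]. Recursion (7) is a Golub–Kahan process, and (8) follows the derivation of the bidiagonal Wishart model [7, 16], which was applied to CG in [13]. For $r=1$, identity (9) is a weighted sampling rule of the kind studied in [17]. Random stepsizes are known to disrupt the zigzag of steepest descent [1, 10, 14]. In our setting the stepsize is exact and only the sketch is random.

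## 3 Complexity Results

### 3.1 Lower Bounds

**Theorem 3.** *Under the standing assumptions, there is a constant $C_r$, depending only on $r$, such that the following hold with*
$$\beta:=C_r\binom dr^{(r+4)/2}\mu_r.$$

*(i) If $x_0-x_*$ is an eigenvector of $B^{-1}A^\top A$ for $\sigma_n$, then for all $k$*
$$\mathbb E\|x_k-x_*\|_B^2\ge(1-4\beta k)\|x_0-x_*\|_B^2.$$

*(ii) Suppose that $\alpha:=\beta\sigma_{\ell+1}/\sigma_n\le\sigma_\ell/(32\tau_1)$ for some $1\le\ell<n$. If $x_0-x_*$ lies in the span of the eigenvectors for $\sigma_{\ell+1},\dots,\sigma_n$, then for all $k$*
$$\mathbb E\|x_k-x_*\|_B^2\ge(1-8\alpha)^k\|x_0-x_*\|_B^2.$$

*Proof.* See Appendix B.1. ∎

### 3.2 A Matching Upper Bound

**Theorem 4.** *Under the standing assumptions, there is $c_d>0$, depending only on $d$, such that for all $x_0$ and $k$*
$$\mathbb E\|x_k-x_*\|_B^2\le2\exp(-c_d\mu_rk)\,\|x_0-x_*\|_B^2.$$

*Proof.* See Appendix B.2. ∎

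**Corollary 1.** *Under the standing assumptions, $T(d,r)\asymp1/\mu_r$ with constants depending only on $d$. Moreover $\lambda_{\min}^+(W_r)\asymp\mu_r$ with constants depending only on $r$.*

*Proof.* Since $1+\log x\le x$,
$$\mu_r\le\sigma_n/\tau_{r+2}\le1/(n-r-1)\le1.\tag{10}$$
The first claim now follows from Theorems 3(i) and 4.

For the second, take $d=r$ and write $\lambda=\lambda_{\min}^+(W_r)=\lambda_{\min}(\mathbb EP)$. Theorem 3(i) with $k=1$ gives $\lambda\le4\beta$. If $e_0$ is a unit eigenvector of $\mathbb EP$ for $\lambda$, then
$$(1-\lambda)^{2k}=\|\mathbb Ee_k\|^2\le2\exp(-c_r\mu_rk).$$
Letting $k\to\infty$ gives $\lambda\ge1-\exp(-c_r\mu_r/2)$, which is at least a constant multiple of $\mu_r$. ∎

**Remark 1.** Both theorems need some dependence on $d$. For $\Sigma=I$ and $r=1$, (8) gives $\mathbb E\|Pe\|^2=\frac d{d+n-1}\|e\|^2$, while $\mu_1\asymp1/n$. In the other direction, $GG^\top/d\to I$ as $d\to\infty$, so the iteration with $r=1$ tends to steepest descent. For $\Sigma=\mathrm{diag}(\kappa,1,1)$, steepest descent needs order $\kappa$ steps in the worst case [1], while $1/\mu_1\asymp\sqrt\kappa$.

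## 4 Examples

### 4.1 Outlying Eigenvalues

**Corollary 2.** *For all $d,\ell\ge1$ there is $n_0$ with the following property. Let $\kappa\ge n\ge n_0$, $\sigma_1,\dots,\sigma_\ell\in[\kappa,2\kappa]$ and $\sigma_{\ell+1},\dots,\sigma_n\in[1,2]$. Then Table 1 holds for all $1\le r\le d$ and $0<\varepsilon\le1/2$.*

*Proof.* For large $n_0$ we have $\tau_j\asymp\kappa$ for $j\le\ell$, and $\tau_j\asymp n$ for $\ell<j\le r+2$. Substituting in (4) gives the four values of $1/\mu_r$. Theorem 4 gives the upper bounds.

For the lower bounds, note that $\sigma_\ell/\tau_1\ge1/(2\ell+2)$ and $\alpha\le2\beta$. By (10), $\beta\to0$ as $n\to\infty$, uniformly in $\kappa$. So Theorem 3(ii) applies when $n_0$ is large. ∎

**Remark 2.** Take $d>\ell$. The exact method, $r=d$, then has a complexity independent of $\kappa$. With $r\le\ell-2$, the complexity is linear in $\kappa$, so the linear dependence on the condition number in (3) cannot be improved. With $r\ge\ell-1$ it can, and Table 1 says by how much.

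**Remark 3.** The square root has a simple informal explanation. Let $r=\ell=1$. With probability of order $\sqrt{n/\kappa}$, the search direction happens to be almost orthogonal to the outlying eigenvector. The line search then takes a step as long as if the outlier were absent. These rare steps account for the rate.

### 4.2 Limits of One-Step Bounds

Unlike (3), Theorem 4 has a prefactor. It cannot be removed.

**Proposition 5.** *Let $r=1$ and $\Sigma=\mathrm{diag}(\kappa,1,1)$ with $\kappa\ge1$, so that $T(d,1)\asymp\sqrt\kappa$. If $\mathbb E\|x_1-x_*\|_B^2\le(1-\rho)\|x_0-x_*\|_B^2$ for all $x_0$, then $\rho\le C\kappa^{-d/(d+1)}$, where $C$ depends only on $d$.*

*Proof.* Take $w=(t,0,1)^\top$ with $t=\kappa^{1/(2d+2)}$, so that $\|e\|\ge1$. Let $\zeta\sim N(0,I_3)$. By (9),
$$\mathbb E\|Pe\|^2=\frac{1}{\|w\|^{d-1}\,\mathbb E\chi_1^{d-1}}\,\mathbb E\frac{|\langle\zeta,w\rangle|^{d+1}}{\zeta^\top\Sigma\zeta}\le Ct^{1-d}\,\mathbb E\frac{t^{d+1}|\zeta_1|^{d+1}+|\zeta_3|^{d+1}}{\kappa\zeta_1^2+\zeta_3^2}.$$
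The first term in the numerator contributes at most $Ct^2/\kappa$. Since $\int_{\mathbb R}(\kappa x^2+\zeta_3^2)^{-1}dx=\pi/(\sqrt\kappa|\zeta_3|)$, the second contributes at most $Ct^{1-d}/\sqrt\kappa$. Both bounds equal $C\kappa^{-d/(d+1)}$. ∎

### 4.3 Block Kaczmarz on Gaussian Data

The results transfer to the inexact randomized block Kaczmarz method of [11] on tall random matrices, by the connection used in [8]. Let $B=I$, let the $m$ rows of $A$ be independent $N(0,\Sigma)$ vectors, and sample blocks of $d$ rows uniformly. Fix the initial error independently of $A$.

The first $k$ blocks are disjoint with probability at least $1-k^2d^2/m$. Conditionally on this event, the errors have exactly the law given by (6). Thus the bounds of Theorems 3 and 4 hold on average over $A$, up to an additive term $(k^2d^2/m)\|x_0-x_*\|^2$.

## 5 Conclusion

With Gaussian sketches of a fixed size, $r$ inner CG steps give the halving time of an exact solve of size $r$, up to constants. This limits what any analysis of InexactCG can prove, and the limit is attained.

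Three questions remain. First, for general spectra our lower bound concerns constant accuracy; we obtain the factor $\log(1/\varepsilon)$ only under the gap condition of Theorem 3(ii). Second, we have not determined the best dependence on $d$. The constant $c_d$ from our proof is very small, so the results describe strong ill-conditioning at a fixed sketch size. Third, coordinate blocks of a general matrix are not covered.

## A Technical Preliminaries

Neither the iteration (6) nor $\mu_r$ changes when $\Sigma$ is rescaled. We therefore **normalize $\tau_{r+1}=1$** and put
$$\gamma:=\tau_r^{-1/2}\le1,\qquad\eta:=\tau_{r+2}<1,\qquad L:=1+\log(1/\eta).$$
Then $\mu_r=\sigma_n\gamma L$. Define
$$\varphi(t):=\prod_{j=r}^{r+2}\min\{1,\sqrt{t/\tau_j}\}.$$
We have $\varphi(t)\le\gamma\min\{t^{3/2}\eta^{-1/2},\,t,\,t^{1/2}\}$ for all $t>0$, and $\varphi(t)=\gamma t$ for $\eta\le t\le1$.

Unless stated otherwise, $c,C>0$ depend only on $d$ and may change from line to line. Probabilities in this appendix are conditional on the current error $e\neq0$.

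We record one deterministic inequality. For any $j$, we have $\|e^+_{>j}\|^2\ge\|e_{>j}\|^2-2\langle Pe_{>j},Pe\rangle$. Subtracting this from $\|e^+\|^2=\|e\|^2-\|Pe\|^2$ and using Young's inequality gives
$$\|e^+_{\le j}\|^2\le\|e_{\le j}\|^2-\tfrac34\|Pe\|^2+4\|Pe_{>j}\|^2.\tag{11}$$

### A.1 Long Steps Are Rare

**Lemma 6.** *Let $K:=\binom dr^{(r+4)/2}$. For every fixed $v\ne0$ and $t>0$,*
$$\mathbb P\big(\|Pv\|^2\ge\|v\|_\Sigma^2/t\big)\le CK\varphi(t).\tag{12}$$
*Moreover,*
$$\mathbb E\|Pv\|^2\le CK\gamma L\|v\|_\Sigma^2,\qquad\mathbb E\|Pv\|^{3/2}\le CK\gamma\|v\|_\Sigma^{3/2}.\tag{13}$$
*In this lemma and its proof, $c$ and $C$ depend only on $r$.*

*Proof.* Let $y:=\Sigma^{1/2}v/\|v\|_\Sigma$, a unit vector. We have
$$\|Pv\|^2=\|v\|_\Sigma^2\max_{0\ne z\in\mathcal H}\frac{\langle y,z\rangle^2}{z^\top\Sigma z}.$$
So on the event in (12), some $z\in\mathcal H$ satisfies $\langle y,z\rangle=1$ and $z^\top\Sigma z\le t$.

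*Reduction to $r+2$ coordinates.* For $j=1,\dots,r+2$, let $I_j$ be the set of indices congruent to $j$ modulo $r+2$. Its mass $\omega_j:=\sum_{i\in I_j}\sigma_i$ is at least $\tau_j/(r+2)$. Independently of $G$, choose $i_j\in I_j$ with probability $\sigma_{i_j}/\omega_j$.

The mean of $\sum_j\omega_jz_{i_j}^2$ over this choice is $z^\top\Sigma z\le t$. Hence, with probability at least $1/2$, we have $z_{i_j}^2\le2(r+2)t/\tau_j$ for all $j$. At the cost of a factor 2, it suffices to bound the probability that such a $z$ exists for each fixed choice of indices.

Let the columns of $F$ be $f_{i_1},\dots,f_{i_{r+2}}$, followed if necessary by one further orthonormal column so that $y\in\mathrm{Range}(F)$. Then $N\in\{r+2,r+3\}$ and $\|F^\top z\|\ge1$. Thus $F^\top\mathcal H$ contains a unit vector $x$ with
$$|x_j|\le\epsilon_j:=\min\{1,\sqrt{2(r+2)t/\tau_j}\},\qquad j\le r+2.$$
By Lemma 2, it suffices to show that a uniform subspace $\mathcal E$ contains such a vector with probability at most $C\epsilon_r\epsilon_{r+1}\epsilon_{r+2}$.

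*A volume estimate.* Put $\epsilon:=\epsilon_r$ and $\epsilon_{r+3}:=1$, and note that $\epsilon_j$ is nondecreasing in $j$. Let
$$\mathcal B:=\{\xi\in\mathbb R^N:\ \|\xi\|\ge1/4,\ |\xi_j|\le2\max(\epsilon,\epsilon_j)\text{ for all }j\}.$$
Its volume is at most $C\epsilon^r\epsilon_{r+1}\epsilon_{r+2}$.

For fixed $\xi\in\mathcal B$, the ratio $\mathrm{dist}(\xi,\mathcal E)^2/\|\xi\|^2$ has the law $\mathrm{Beta}(\frac{N-r}2,\frac r2)$. So $\mathbb P(\mathrm{dist}(\xi,\mathcal E)\le\epsilon)\le C\epsilon^{N-r}$. By Fubini's theorem, the set $\{\xi\in\mathcal B:\mathrm{dist}(\xi,\mathcal E)\le\epsilon\}$ has expected volume at most $C\epsilon^N\epsilon_{r+1}\epsilon_{r+2}$.

If $\mathcal E$ contains $x$ as above, this set contains the $\epsilon/4$-neighborhood of the segment $[x/2,x]$. That neighborhood has volume at least $c\epsilon^{N-1}$. Markov's inequality now gives (12).

Integrating the tail gives (13), because
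$$\int_0^\infty\varphi(t)t^{-2}dt\le4\gamma L,\qquad\int_0^\infty\varphi(t)t^{-7/4}dt\le8\gamma.\qquad∎$$

### A.2 Long Steps Do Occur

The tail bound (12) is attained whenever $w$ is not concentrated on the large eigenvalues.

**Lemma 7.** *For each $R\ge1$ there is $c=c(d,R)>0$ such that the following hold.*

*(i) If $\eta\le t\le1$ and $\|w\|^2\le R\sum_{i:\sigma_i\le t}w_i^2$, then $\mathbb P(\|Pe\|^2\ge c\|w\|^2/t)\ge c\gamma t$.*

*(ii) If $\|w\|^2\le R\|w_{>r+1}\|^2$, then $\mathbb E\|Pe\|^2\ge c\gamma L\|w\|^2$.*

*Proof.* In this proof constants may depend on $R$. Under the hypothesis of (ii), part (i) applies to every $t\in[\eta,1]$. Integrating the tail then gives (ii). We prove (i), first for $d\ge r+2$.

*Step 1: a gap.* Let $\Lambda>1$ be a constant fixed below. At most $r+1$ eigenvalues exceed $t$. So for some $s=\Lambda^jt$ with $0\le j\le r+1$, no eigenvalue lies in $(s,\Lambda s]$. Let $\ell\le r+1$ be the number of eigenvalues above $s$.

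Split $G,w,\Sigma$ into the first $\ell$ rows and the rest, with subscripts $\mathrm a$ and $\mathrm b$. Then
$$M=M_{\mathrm a}+M_{\mathrm b},\qquad\|\Sigma_{\mathrm b}\|\le s,\qquad\mathrm{tr}\,\Sigma_{\mathrm b}\le(r+2)s.$$
Rescale $e$ so that $\|w_{\mathrm b}\|=1$. Then $\|w\|^2\le R$.

*Step 2: three events.* The constants in this step do not depend on $\Lambda$.

The first event is that $G_{\mathrm a}=\mathrm{diag}(4^{\ell-1},\dots,4,1)\,Y$, where all $\ell$ singular values of $Y$ lie in $[1,2]$. It has probability at least $c$, and is vacuous if $\ell=0$. Let $\theta_1\ge\dots\ge\theta_d$ be the eigenvalues of $M_{\mathrm a}$, with orthonormal eigenvectors $q_i$. On this event $\theta_i/(16^{\ell-i}\sigma_i)\in[1,4]$ for $i\le\ell$, and $\theta_i=0$ for $i>\ell$. Hence
$$\sigma_i\le\theta_i\le C\sigma_i,\qquad\theta_{i+1}\le\theta_i/4\qquad(i\le\ell).$$

Given $G_{\mathrm a}$, the vector $g=G_{\mathrm a}^\top w_{\mathrm a}+G_{\mathrm b}^\top w_{\mathrm b}$ is Gaussian with identity covariance and mean of norm at most $C$. The second event is
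$$\|g\|\le3,\qquad\langle g,q_d\rangle\ge1,\qquad|\langle g,q_i\rangle|\le\sqrt{s/\sigma_i}\quad(r\le i\le\ell).$$
Since $d>\ell$, its conditional probability is at least $c\prod_{i=r}^\ell\sqrt{s/\sigma_i}\ge c\gamma t$. Here an empty product equals 1.

Now condition also on $\zeta:=G_{\mathrm b}^\top w_{\mathrm b}$, whose norm is at most $C$ on these events. The conditional mean of $\mathrm{tr}\,M_{\mathrm b}$ is at most $s\|\zeta\|^2+d(r+2)s$. So the third event, $\|M_{\mathrm b}\|\le C_1s$, has conditional probability at least $1/2$ for a suitable constant $C_1\ge1$.

Fix $\Lambda:=144(r+1)C_1$. The three events hold together with probability at least $c\gamma t$, and we work on their intersection.

*Step 3: perturbation.* Let $\hat\theta_i,\hat q_i$ be the ordered eigenpairs of $M$, and put $\hat g_i:=\langle g,\hat q_i\rangle$. Weyl's inequality gives $\theta_i\le\hat\theta_i\le\theta_i+C_1s$.

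Let $i\le\ell$. Then $C_1s\le\theta_i/4$, so $|\hat\theta_i-\theta_j|\ge\sigma_i/2$ for all $j\ne i$. Use the identity $(\hat\theta_i-\theta_j)\langle\hat q_i,q_j\rangle=\langle M_{\mathrm b}\hat q_i,q_j\rangle$. After a choice of signs, it gives $\|\hat q_i-q_i\|\le4C_1s/\sigma_i$. Therefore
$$|\hat g_i-\langle g,q_i\rangle|\le12C_1s/\sigma_i\le12C_1/\Lambda\qquad(i\le\ell).$$
This has two consequences:
$$\hat\theta_i\hat g_i^2\le Cs\quad(r\le i\le\ell),\qquad\sum_{i>\ell}\hat g_i^2\ge1-\frac{72\ell C_1}\Lambda\ge\frac12.$$

*Step 4: a Krylov vector.* Let $\psi(x):=\prod_{i=1}^{\min(\ell,r-1)}(1-x/\hat\theta_i)$ and $z:=\psi(M)g\in\mathcal K_r$. The values $\psi(\hat\theta_i)$ vanish for $i\le\min(\ell,r-1)$ and lie in $[0,1]$ for all $i$. For $i>\ell$ they are at least $(3/4)^r$.

Thus $\langle g,z\rangle\ge c$ and $z^\top Mz\le Cs$. Since $s\le\Lambda^{r+1}t$,
$$\|Pe\|^2\ge\frac{\langle g,z\rangle^2}{z^\top Mz}\ge\frac cs\ge\frac{c\|w\|^2}t.$$

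*Step 5: the cases $d\in\{r,r+1\}$.* Let $\mathcal A:=\{\|Pe\|^2\ge c_0\|w\|^2/t\}$, where $c_0\le1$ is the constant just obtained for sketch size $r+2$. This event is determined by $H$. By (9) and the Cauchy–Schwarz inequality,
$$\mathbb P_{r+2}(\mathcal A)^2\le C\,\mathbb P_d(\mathcal A)\,\mathbb P_{2r+4-d}(\mathcal A).$$
The left side is at least $(c_0\gamma t)^2$. By (12), the last factor is at most $C\varphi(t/c_0)\le Cc_0^{-3/2}\gamma t$. Hence $\mathbb P_d(\mathcal A)\ge c\gamma t$. ∎

### A.3 Two Consecutive Steps

We next show that the iteration itself helps to restore the hypothesis of Lemma 7. Define
$$Q(e):=\sum_i\min\{\sigma_i,1\}e_i^2,\qquad Z(e):=\|w_{>r+1}\|^2.$$
Then $Q^{1/2}$ is a norm. Since $\sigma_i\le1$ for $i>r$,
$$\max\{\sigma_n\|e\|^2,\|w_{>r}\|^2\}\le Q(e)\le\min\{\|e\|^2,\|w\|^2\}.$$

**Lemma 8.** *With probability at least $1/2$, both*
$$\|Pe\|^2\le CQ(e)\qquad\text{and}\qquad\|w^+\|\le C\big(\|w^+_{>r}\|+\|Pe\|\big).$$

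*Proof.* Write $e=e'+e''$, where $e'$ keeps the coordinates with $\sigma_i>1$. Then $Q(e)=\|e'\|^2+\|e''\|_\Sigma^2$. Use subscripts $\mathrm a$ and $\mathrm b$ for the first $r$ rows and the rest. For large $C$, each of the following fails with probability at most $1/8$:
$$\|Pe''\|\le C\|e''\|_\Sigma,\qquad\|G_{\mathrm b}^\top w_{\mathrm b}\|\le C\|w_{\mathrm b}\|,\qquad\|\Sigma_{\mathrm b}^{1/2}G_{\mathrm b}\|\le C,\qquad\|H_{\mathrm a}^{-1}\|\le C.$$
The first claim follows from (12). The next two follow from Markov's inequality and $\mathrm{tr}\,\Sigma_{\mathrm b}=1$. For the last, (9) and Cauchy–Schwarz give $\mathbb P_d(\cdot)\le C\,\mathbb P_r(\cdot)^{1/2}$. Under $\mathbb P_r$, the matrix $H_{\mathrm a}$ has the singular values of an $r\times r$ standard Gaussian matrix.

Suppose that all four bounds hold. Then $\|Pe\|\le\|e'\|+\|Pe''\|$ gives the first inequality of the lemma.

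By (6), $H^\top w^+=0$. Since $H=GV$,
$$H_{\mathrm a}^\top w_{\mathrm a}^+=-V^\top G_{\mathrm b}^\top w_{\mathrm b}+V^\top G_{\mathrm b}^\top\Sigma_{\mathrm b}^{1/2}(Pe)_{\mathrm b}.$$
So $\|w_{\mathrm a}^+\|\le C(\|w_{\mathrm b}\|+\|Pe\|)$. Finally $\|w_{\mathrm b}\|\le\|w_{\mathrm b}^+\|+\|Pe\|$, which gives the second inequality. ∎

Let $e^{++}$ be the error after two iterations, and put $\Delta:=\|e\|^2-\|e^{++}\|^2$.

**Lemma 9.** *(i) $\mathbb P(\Delta\ge cQ(e))\ge c\gamma$.*

*(ii) For each $R\ge1$ there are $\eta_0,c'>0$, depending only on $d$ and $R$, with the following property. If $\eta\le\eta_0$ and $Q(e)\le RZ(e)$, then $\mathbb E\Delta\ge c'\gamma LZ(e)$.*

*Proof.* Work on the event of Lemma 8, with its constant $C$.

(i) Let $\delta:=1/(2C+1)$. If $\|Pe\|\ge\delta Q(e)^{1/2}$, the first iteration already gives the required decrease. Otherwise
$$\|w^+\|\ge Q(e^+)^{1/2}\ge(1-\delta)Q(e)^{1/2}\ge2C\|Pe\|.$$
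Lemma 8 then gives $\|w^+\|\le2C\|w^+_{>r}\|$. Apply Lemma 7(i) with $t=1$ to the second iteration.

(ii) We have $\|Pe\|^2\le CRZ(e)$ and $\|w^+_{>r}\|\le Q(e)^{1/2}+\|Pe\|$. By Lemma 8, $\|w^+\|^2\le C'Z(e)$, where $C'$ depends on $d$ and $R$. For small $\eta_0$,
$$Z(e^+)^{1/2}\ge Z(e)^{1/2}-\sqrt\eta\,\|Pe\|\ge\tfrac12Z(e)^{1/2}.$$
Apply Lemma 7(ii) to the second iteration. ∎

## B Proofs of Main Results

Throughout we take $\|e_0\|=1$, and $P_i$ denotes the projector of iteration $i$.

### B.1 Proof of Theorem 3

Let $C_r$ be the constant in (13). For every fixed $v$ and every current error,
$$\mathbb E\|Pv\|^2\le\beta\|v\|_\Sigma^2/\sigma_n.\tag{14}$$

(i) Put $X:=1-\|e_k\|^2=\sum_{i<k}\|P_ie_i\|^2$ and $Y:=\sum_{i<k}\|P_ie_0\|^2$. Then
$$\frac X2\le1-\|e_k\|\le\langle e_0,e_0-e_k\rangle=\sum_{i<k}\langle P_ie_0,P_ie_i\rangle\le\sqrt{XY}.$$
Hence $X\le4Y$. Since $\|e_0\|_\Sigma^2=\sigma_n$, (14) gives $\mathbb EY\le\beta k$.

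(ii) We first bound the progress from below. By (8), $\mathbb E[h_1^\top\Sigma h_1]=(d-1)u_1^\top\Sigma u_1+\tau_1\le d\tau_1$. Also $(\mathbb Ea_1)^2\ge2d/\pi\ge d/2$. By Cauchy–Schwarz,
$$\mathbb E\|Pe\|^2\ge\|w\|^2\,\mathbb E\frac{a_1^2}{h_1^\top\Sigma h_1}\ge\frac{\|w\|^2}{2\tau_1}\ge16\alpha\|e_{\le\ell}\|^2.$$
By (14), $\mathbb E\|Pe_{>\ell}\|^2\le\alpha\|e_{>\ell}\|^2$.

Let $\Phi(e):=\|e_{>\ell}\|^2-\|e_{\le\ell}\|^2=\|e\|^2-2\|e_{\le\ell}\|^2$. Inequality (11) gives
$$\Phi(e^+)\ge\Phi(e)+\tfrac12\|Pe\|^2-8\|Pe_{>\ell}\|^2.$$
Taking expectations yields $\mathbb E\Phi(e^+)\ge(1-8\alpha)\Phi(e)$. Since $8\alpha<1$ and $\Phi(e_0)=1$,
$$\mathbb E\|e_k\|^2\ge\mathbb E\Phi(e_k)\ge(1-8\alpha)^k.\qquad∎$$

### B.2 Proof of Theorem 4

It suffices to find $k_0\le C/\mu_r$ such that $\mathbb E\|e_{k_0}\|^2\le1/2$ for every unit vector $e_0$. The Markov property and the monotonicity of $\|e_k\|$ then give $\mathbb E\|e_k\|^2\le2\cdot2^{-k/k_0}$.

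Let $\eta_*\in(0,1/2]$ be a constant, depending only on $d$, to be fixed below. If $\eta>\eta_*$, then $L\le C$. Lemma 9(i) gives $\mathbb E\Delta\ge c\gamma\sigma_n\|e\|^2\ge c\mu_r\|e\|^2$, and we are done.

Assume now that $\eta\le\eta_*$. Put $E(e):=\|e_{\le r+1}\|^2$. Since $\sigma_{r+1}=1-\eta\ge1/2$,
$$E/2\le Q\le E+Z.$$

*Step 1: a drift inequality.* Let $J:=\|Pe_{>r+1}\|^2$, and let $J^+$ be the same quantity for the next iteration. Apply (11) twice, and use the subadditivity of $x\mapsto x^{3/4}$:
$$E(e^{++})^{3/4}\le\max\{E(e)-\tfrac34\Delta,\,0\}^{3/4}+(4J)^{3/4}+(4J^+)^{3/4}.$$
By Lemma 9(i), the first term has expectation at most $(1-c\gamma)E(e)^{3/4}$. By (13),
$$\mathbb EJ^{3/4}\le C\gamma Z(e)^{3/4},\qquad\mathbb E(J^+)^{3/4}\le C\gamma\,\mathbb EZ(e^+)^{3/4}.$$
Moreover,
$$Z(e^+)\le2Z(e)+2\eta\|Pe\|^2\le2Z(e)+4\eta\,(E(e)+J).$$
So $\mathbb E(J^+)^{3/4}\le C\gamma\big(Z(e)^{3/4}+\eta^{3/4}E(e)^{3/4}\big)$. If $\eta_*$ is small enough, the term containing $\eta^{3/4}$ is absorbed, and
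$$\mathbb EE(e^{++})^{3/4}\le(1-c\gamma)E(e)^{3/4}+C\gamma Z(e)^{3/4}.\tag{15}$$

*Step 2: summation.* Write $Q_i:=Q(e_{2i})$ and $Z_i:=Z(e_{2i})$. All sums below run over $0\le i<k$. Sum (15) along the even iterates, and use $E(e_0)\le1$ and $Q\le E+Z$. This gives
$$\sum\mathbb EQ_i^{3/4}\le\frac{C_2}\gamma+C_2\sum\mathbb EZ_i^{3/4},$$
with $C_2\ge1$ depending only on $d$.

Choose $R:=(2C_2)^{4/3}$, and decrease $\eta_*$ so that $\eta_*\le\eta_0(d,R)$. Let $\hat Z_i:=Z_i\mathbf 1\{Q_i\le RZ_i\}$. Then $Z_i^{3/4}\le R^{-3/4}Q_i^{3/4}+\hat Z_i^{3/4}$, so
$$\sum\mathbb EQ_i^{3/4}\le\frac C\gamma+C\sum\mathbb E\hat Z_i^{3/4}.\tag{16}$$
The total decrease of the squared error is at most 1. Lemma 9(ii) therefore gives $\sum\mathbb E\hat Z_i\le C/(\gamma L)$. By Hölder's inequality,
$$\sum\mathbb E\hat Z_i^{3/4}\le Ck^{1/4}(\gamma L)^{-3/4}.$$

*Step 3: conclusion.* For $i<k$ we have $Q_i\ge\sigma_n\|e_{2k}\|^2$, and $\|e_{2k}\|\le1$. So the left side of (16) is at least $k\sigma_n^{3/4}\,\mathbb E\|e_{2k}\|^2$. Recalling that $\mu_r=\sigma_n\gamma L$, we obtain
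$$\mathbb E\|e_{2k}\|^2\le\frac{CL\sigma_n^{1/4}}{k\mu_r}+\frac C{(k\mu_r)^{3/4}}.$$
Finally, $L\sigma_n^{1/4}\le(1+\log(1/\eta))\,\eta^{1/4}\le2$. Thus the right side is at most $1/2$ once $k\ge C/\mu_r$. Since $\mu_r\le1$ by (10), we may take $k_0\le C/\mu_r$. ∎

## C Frequently Used Notation

| Symbol | Meaning |
|---|---|
| $n,\ d,\ r$ | rank of $A$, sketch size, number of inner CG steps |
| $\sigma_i,\ \tau_j,\ \mu_r$ | eigenvalues of $B^{-1}A^\top A$, their tail sums, and the rate (4) |
| $e,\ w$ | error in spectral coordinates, and $\Sigma^{1/2}e$ |
| $G,\ M,\ g$ | Gaussian sketch, $G^\top\Sigma G$, and $G^\top w$ |
| $H,\ \mathcal H,\ P$ | effective sketch (7), its range, and the projector (6) |
| $\gamma,\ \eta,\ L$ | $\sqrt{\tau_{r+1}/\tau_r}$, $\ \tau_{r+2}/\tau_{r+1}$, and $1+\log(1/\eta)$ |
| $\Delta$ | decrease of the squared error over two iterations |
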